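# The Price of Imperfect Common Information in Cooperative Multi-Agent Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in decentralized linear-quadratic (LQ) systems often coordinate by running separate copies of one filter on common data. We ask what is lost when the data are only almost common. We take the two-agent model of Asghari, Ouyang and Nayyar (2020) and add Gaussian noise of standard deviation $\epsilon$ to its one-way link. The answer depends on the state matrix $F$ of the duplicated filter. If $\rho(F)<1$ and the link is useful, the loss per step is of order $\epsilon^2$. If $\rho(F)>1$, linear time-invariant policies lose a constant however small $\epsilon$ is, and the best linear time-varying policies lose $\Theta(1/\log(1/\epsilon))$. The best of all policies lose $\epsilon^{2/3}$, up to logarithmic factors in the lower bound. These rates hold for every such instance, in every dimension. When the sender's dynamics are unknown within a suitable compact set, we obtain regret $O(\sqrt T+\epsilon^{2/3}T)$ without a shared random seed. Hence the link accuracy needed for $\tilde O(\sqrt T)$ regret changes from $T^{-1/4}$ to $T^{-3/4}$ as $\rho(F)$ crosses one.

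## 1 Introduction

Vehicles in a formation, robots in a team and generators in a grid must act jointly on different information. A standard way to coordinate them is to identify the data that all of them hold and have each one compute the same estimate from those data. No central coordinator is needed, because every agent can reproduce the computations of the others.

Asghari, Ouyang and Nayyar (2020) brought this method to Multi-Agent Reinforcement Learning (MARL). In their model, two decoupled linear systems share a quadratic cost, and agent 1 sends its state to agent 2. Their AL-MARL algorithm has both agents run the same filter and the same learner. Its analysis requires the two copies to agree exactly. Their experiment with different sampling seeds suggests that approximate agreement may be enough.

Exact agreement is a strong requirement. If agent 2 reads system 1 through its own sensor or an analog link, its data differ slightly from those of agent 1. The duplicated filter can be unstable even though the optimal closed loop is stable, and then any discrepancy between the copies grows exponentially. We ask whether this is a defect of one implementation or a cost that every policy must pay.

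Let $F$ be the state matrix of the filter and $\epsilon$ the noise level of the link. We measure regret against the optimal cost with an exact link and prove the following.

1. If $\rho(F)<1$, the regret per step is $\Theta(\epsilon^2)$, unless the optimal policy ignores the link (Theorem 1).
2. If $\rho(F)>1$, it is bounded away from zero for linear time-invariant policies, and it is $\Theta(1/\log(1/\epsilon))$ for the best linear policies (Theorem 2).
3. If $\rho(F)>1$, every policy has regret per step at least $\epsilon^{2/3}/\mathrm{polylog}(1/\epsilon)$, and a nonlinear policy achieves $O(\epsilon^{2/3})$ (Theorems 3 and 4).
4. Learning the dynamics of system 1 adds $O(\sqrt T)$ to the upper bounds in items 1 and 3 (Theorem 4 and Corollary 1).

In our algorithm, agent 1 rounds its state to a grid of width $\delta$ before using it, at a cost of $\delta^2$ per step. The link noise leaves agent 2 with $O(\epsilon/\delta)$ nats of uncertainty per step about the rounded state. We show that agent 2 can keep up at a cost proportional to this entropy. Balancing the two terms gives $\delta=\epsilon^{1/3}$. The main difficulty is to prove that no measurable policy, whatever its memory or signaling scheme, improves on the resulting exponent.

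**Related work.** With an exact link the problem is partially nested (Ho and Chu, 1972) and has an explicit linear solution (Shah and Parrilo, 2013; Swigart and Lall, 2014). Lessard and Lall (2015) allow measurement noise, but their second controller still holds an exact copy of the first controller's measurements. Lessard, Kristalny and Rantzer (2013) showed that a structured transfer matrix need not have a stabilizable and detectable realization with the same structure. Kashyap and Lessard (2023) study the stability margins of the optimal decentralized regulator. These last two works are the closest to ours on fragility. They concern linear controllers, whereas we bound what any policy can achieve.

Link noise destroys partial nestedness, so nonlinear policies may help (Witsenhausen, 1968). The use of quantization for this purpose is due to Witsenhausen and to Mitter and Sahai (1999). Grover, Park and Sahai (2013) and Park and Sahai (2013) determine the optimal cost within a constant factor for Witsenhausen's problem and for scalar two-controller infinite-horizon problems. A constant-factor bound on total cost does not determine a vanishing excess cost, which is our subject. Chen and Gündüz (2025) study the capacity of an LQ plant used as a channel. The gap between common and almost common knowledge is familiar from Rubinstein (1989).

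On the learning side, Ye et al. (2022) obtain $\tilde O(\sqrt T)$ regret for partially nested systems, and compare with linear controllers for other information patterns. Han, Kostina and Hassibi (2026) show that $\Theta(\log T)$ bits over a digital link are necessary and sufficient for this regret in online LQR. In both works the transmitted data arrive exactly. To our knowledge, the threshold and rates above are new.

**Notation.** Superscripts $1,2$ on states, actions and matrices index agents or blocks. We write $(a,b)$ for a stacked column vector, $|\cdot|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. Entropy $H$ and mutual information $I$ are in nats. The positive constants $c,C$ may change from line to line. They depend only on the instance, or on the parameter set when there is one, and never on $\epsilon$, $T$ or the policy. The same is true of the threshold implicit in "small $\epsilon$".

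## 2 Problem Formulation

The two systems evolve as
$$x^n_{t+1}=A^nx^n_t+B^nu^n_t+w^n_t,\qquad x^n_0=0,\quad x_t^n\in\mathbb R^{d_n},\quad n=1,2. \tag{1}$$
Agent 2 receives
$$y_t=x^1_t+\epsilon v_t,\qquad 0<\epsilon\le1. \tag{2}$$
All $w^1_t,w^2_t,v_t$ are independent standard Gaussian vectors. Agent 1 chooses $u^1_t$ as a measurable function of $x^1_{0:t}$. Agent 2 chooses $u^2_t$ as a measurable function of $(x^2_{0:t},y_{0:t})$. Our lower bounds also allow both agents to use an arbitrary shared seed independent of the noises.

Let $A=\mathrm{diag}(A^1,A^2)$ and $B=\mathrm{diag}(B^1,B^2)$. The stage cost is $L(x,u)=x^\top Qx+u^\top Ru$, with $Q\succeq0$ and $R\succ0$. The following assumption is in force throughout.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

### 2.1 The optimal policy with an exact link

Let $P$ be the stabilizing Riccati solution for $(A,B,Q,R)$, and let $K=-(R+B^\top PB)^{-1}B^\top PA$. Write $K^n$ for its block rows and $K^{nm}$ for its blocks. Define $\tilde P,\tilde K$ in the same way from $(A^2,B^2,Q^{22},R^{22})$, which inherits Assumption 1 by the Hautus test. The matrices
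$$M=A+BK=\begin{bmatrix}M^{11}&M^{12}\\G&F\end{bmatrix},\qquad \tilde M=A^2+B^2\tilde K \tag{3}$$
are stable. Here $F=A^2+B^2K^{22}$ and $G=B^2K^{21}$.

Starting from zero, define $z_t=(\chi_t,\xi_t)$ and $e_t$ by
$$z_{t+1}=Mz_t+(w^1_t,0),\qquad e_{t+1}=\tilde Me_t+w^2_t. \tag{4}$$
With an exact link, the optimal average cost is $J=\operatorname{tr}P^{11}+\operatorname{tr}\tilde P$, and the optimal trajectory is
$$x^\star_t=z_t+(0,e_t),\qquad u^\star_t=Kz_t+(0,\tilde Ke_t); \tag{5}$$
see Asghari et al. (2020, Lemma 1 and its complete version). The agents realize it as follows, each running its own copy of the first recursion:
$$\xi_{t+1}=F\xi_t+Gx^1_t,\qquad u^1_t=K^1(x^1_t,\xi_t),\qquad u^2_t=K^2(x^1_t,\xi_t)+\tilde K(x^2_t-\xi_t). \tag{6}$$
This is AL-MARL with the true parameters. The *nominal policy* is (6) with agent 2 using $y_t$ in place of $x^1_t$.

### 2.2 The problem with a noisy link

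We keep the benchmark $J$ and study the expected regret
$$\mathcal R(T,\pi)=\mathbb E^\pi\sum_{t=0}^{T-1}L(x_t,u_t)-TJ. \tag{7}$$
For a known model, (7) measures the cost of the link noise. For an unknown model, it also includes the cost of learning.

Suppose $\rho(F)>1$, and let $\ell^*F=\lambda\ell^*$ with $\ell\neq0$ and $|\lambda|>1$. If $\ell^*G$ were zero, $\lambda$ would be an eigenvalue of the stable matrix $M$. We can therefore fix a real unit vector $b$ with
$$\ell^*Gb\ne0. \tag{8}$$
Thus the link always excites an unstable mode, and no further nondegeneracy assumption is needed.

## 3 An Auxiliary Tracking Problem

Run a policy and the trajectory (5) on the same noises. Put $\bar x_t=x_t-x_t^\star$ and $\bar u_t=u_t-u_t^\star$, so that $\bar x_{t+1}=A\bar x_t+B\bar u_t$. Define
$$\mathcal E^n=\sum_{t<T}\mathbb E\big(|\bar x^n_t|^2+|\bar u^n_t|^2\big),\qquad \mathcal E=\mathcal E^1+\mathcal E^2 .$$

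**Lemma 1.** Every policy satisfies $c\,\mathcal E-C\le\mathcal R(T,\pi)\le C\mathcal E+C$.

The next lemma describes the tracking errors of the policies we construct. Both parts follow by substitution in (1), (4) and (5).

**Lemma 2.** Let $\hat K$ be any gain, and let $q_t,j_t,\hat z_t$ be any sequences.

(a) Suppose $u^1_t=\hat K^1(q_t,\check x_t)$ and $\check x_{t+1}=A^2\check x_t+B^2\hat K^2(q_t,\check x_t)+j_t$. Put $\check z_t=(x^1_t,\check x_t)$ and $g_t=(\hat K-K)z_t+\hat K(q_t-x^1_t,0)$. Then
$$\check z_{t+1}-z_{t+1}=(A+B\hat K)(\check z_t-z_t)+Bg_t+(0,j_t),\qquad \bar u^1_t=\hat K^1(\check z_t-z_t)+g^1_t. \tag{9}$$

(b) Suppose $u^2_t=\hat K^2\hat z_t+\tilde K(x^2_t-\hat z^2_t)$. Put $g'_t=\hat K^2\hat z_t-K^2z_t+\tilde K(\xi_t-\hat z^2_t)$. Then
$$\bar x^2_{t+1}=\tilde M\bar x^2_t+B^2g'_t,\qquad \bar u^2_t=\tilde K\bar x^2_t+g'_t. \tag{10}$$

We combine these identities with a standard pathwise fact. In a stable linear recursion, the sum of squared states is at most a constant times the sum of the squared initial state and the squared inputs.

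## 4 Main Results

Section 5 gives the argument for Theorem 3. The remaining proofs are in the appendices.

### 4.1 Known dynamics, stable filter ($\rho(F)<1$)

**Theorem 1.** On every instance, every policy has $\mathcal R(T,\pi)\ge c\|K^{21}\|^2\epsilon^2T-C$. If $\rho(F)<1$, the nominal policy has regret at most $C(1+\epsilon^2T)$. If $\rho(F)>1$, its regret grows exponentially in $T$ for every $\epsilon>0$.

### 4.2 Known dynamics, unstable filter ($\rho(F)>1$)

A policy is *linear time-invariant* if each action is a fixed causal convolution of that agent's observations. The coefficients may depend on $\epsilon$ and $T$.

**Theorem 2.** Let $\rho(F)>1$ and let $\epsilon$ be small.

(a) Every linear time-invariant policy has $\mathcal R(T,\pi)\ge cT-C\log(1/\epsilon)$.

(b) If agent 1's policy is affine for each value of the seed, then $\mathcal R(T,\pi)\ge cT/\log(1/\epsilon)-C$, whatever agent 2 does.

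(c) A periodic linear policy has $\mathcal R(T,\pi)\le CT/\log(1/\epsilon)+C$.

Our main lower bound places no restriction on either agent.

**Theorem 3.** Let $\rho(F)>1$, let $\epsilon$ be small, and put $p=2d_2+11$. Every policy satisfies
$$\mathcal R(T,\pi)\ge c\,\frac{\epsilon^{2/3}}{\log^p(1/\epsilon)}\,T-C .$$

### 4.3 A matching algorithm, with known or unknown $\theta=[A^1,B^1]$

As in Asghari et al. (2020), system 2 and the cost are known. When $\theta$ is unknown, we assume the following.

**Assumption 2.** The parameter lies in a known compact set $\Theta$. At each $\theta\in\Theta$, Assumption 1 holds and $(A^1,B^1)$ is controllable. The matrix $A(\theta)+B(\theta)K(\theta')$ is stable for all $\theta,\theta'\in\Theta$.

Every sufficiently small ball around an instance that satisfies Assumption 1 and has $(A^1,B^1)$ controllable qualifies. Ouyang, Gagrani and Jain (2017) use a similar stability condition.

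Appendix E specifies a constant $t_1$, fixed probing inputs $\upsilon_t$, the parameter estimates, and noise estimates $\hat w_t=\hat w_t(y_{0:t+1})$.

> **Algorithm 1: Q-MARL, with grid width $\delta$**
>
> For $t<t_1$, agent 1 plays $T^{1/4}\upsilon_t$ and agent 2 plays $\tilde Kx^2_t$.
>
> At time $t_1$, agent 1 computes $\hat\theta_1$ from $x^1_{0:t_1}$ and sets $\check x_{t_1}=0$. Agent 2 computes $\hat\theta_2$ from $y_{0:t_1}$ and sets $\hat z_{t_1}=0$.
>
> For $t\ge t_1$:
>
> - Agent 1 rounds coordinatewise, $q_t=\delta\lfloor x^1_t/\delta\rfloor$. It plays $K^1(\hat\theta_1)(q_t,\check x_t)$ and updates $\check x_{t+1}=F(\hat\theta_1)\check x_t+G(\hat\theta_1)q_t$.
> - Agent 2 plays $K^2(\hat\theta_2)\hat z_t+\tilde K(x^2_t-\hat z^2_t)$. After receiving $y_{t+1}$, it updates $\hat z_{t+1}=M(\hat\theta_2)\hat z_t+(\hat w_t,0)$.

The value $\delta=0$ means $q_t=x^1_t$. For known $\theta$, take $t_1=0$, $\hat\theta_1=\hat\theta_2=\theta$ and $\hat w_t=\mathbb E[w^1_t\mid y_{0:t+1}]$. The policy is then independent of $T$.

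**Theorem 4.**

(a) For known $\theta$, Q-MARL with $\delta=\epsilon^{1/3}$ has regret at most $C(1+\epsilon^{2/3}T)$.

(b) Under Assumption 2, the same $\delta$ gives regret at most $C(\sqrt T+\epsilon^{2/3}T)$ for every $\theta\in\Theta$.

(c) If also $\rho(F(\theta))<1$ on $\Theta$, then $\delta=0$ gives regret at most $C(\sqrt T+\epsilon^2T)$ for every $\theta\in\Theta$.

In particular, when $\rho(F)>1$, the optimal average cost $J_\epsilon$ of the noisy-link problem satisfies
$$c\,\epsilon^{2/3}\log^{-p}(1/\epsilon)\le J_\epsilon-J\le C\epsilon^{2/3}$$
for small $\epsilon$. Theorems 1, 3 and 4 also give the following thresholds.

**Corollary 1.** Let Assumption 2 hold and let $\epsilon=T^{-\tau}$ with $\tau>0$.

- If $\rho(F)>1$ somewhere in $\Theta$, then $\tilde O(\sqrt T)$ regret on $\Theta$ is achievable if and only if $\tau\ge3/4$.
- If $\rho(F)<1$ throughout $\Theta$ and $K^{21}\neq0$ somewhere, it is achievable if and only if $\tau\ge1/4$.

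**Remark 1.** Suppose agent 1 also observed $y_t$. Both agents could then run the filter on $y_t$. Lemmas 1 and 2, with $q_t=y_t$ and $\hat z_t=(y_t,\check x_t)$, would give regret $O(1+\epsilon^2T)$ for every $F$. The increase from $\epsilon^2$ to $\epsilon^{2/3}$ is therefore caused by agent 1 not knowing what agent 2 received.

### 4.4 Extension to more than two agents

Let agents $2,\dots,N$ control known systems and observe $x^1_t$ through independent links of the form (2). Let $F$ be the block of $M$ belonging to systems $2,\dots,N$, and let $d_2$ be their total dimension. The benchmark is $J=\operatorname{tr}P^{11}+\sum_{n\ge2}\operatorname{tr}\tilde P^n$, where $\tilde P^n$ is the local Riccati solution of system $n$.

**Theorem 5.** Theorems 3 and 4 hold in this setting, with each of agents $2,\dots,N$ following the rule of agent 2.

## 5 Key Steps in the Proof of Theorem 3

We compare paths of system 1 that differ at a single time. Agent 2 cannot reliably distinguish paths that differ by $\epsilon$, so a good policy must keep their values of $\xi$ together. Instability makes "staying together" transitive, apart from a short final interval. This forces paths that differ by $\epsilon^{1/3}$ to stay together too, which is expensive for agent 1.

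### Step 1: Shifting one state of system 1

Condition on the seed and the whole sequence $w^2$. Write
$$X_t=x^1_t,\qquad w_t=w^1_t,\qquad \eta_t=\bar x^1_t=X_t-\chi_t,\qquad \hat\xi_t=x^2_t-e_t .$$
Then $\bar x^2_t=\hat\xi_t-\xi_t$. Fix a time $t_0\ge1$ and relabel it as time $0$.

Agent 1's policy determines $w_s=X_{s+1}-A^1X_s-B^1u^1_s(X_{\le s})$ as a function of the path $X$. Hence $\eta_s$ and $\xi_s$ are functions of $X_{\le s-1}$, while $\hat\xi_s$ is a function of $y_{\le s-1}$. The density of $X_{\le m}$ is $p_m(X)=\prod_{s<m}\varphi(w_s(X))$, where $\varphi$ is the standard Gaussian density. By (4), every path satisfies
$$\xi_{s+1}=F\xi_s+G(X_s-\eta_s),\qquad w_s=X_{s+1}-\eta_{s+1}-M^{11}(X_s-\eta_s)-M^{12}\xi_s .$$

For $h>0$, let $S_h$ add $hb$ to $X_0$ and leave all other states unchanged. For a path functional $\psi$, put $\Delta_h\psi=\psi\circ S_h-\psi$. Then $\Delta_h\xi_0=0$, $\Delta_h\eta_0=0$, $\Delta_hw_{-1}=hb$, and earlier noises are unchanged. For $s\ge0$,
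$$\Delta_h\xi_{s+1}=F\Delta_h\xi_s+G\big(hb\mathbf 1_{s=0}-\Delta_h\eta_s\big), \tag{11}$$
$$|\Delta_hw_s|\le C\big(h\mathbf 1_{s=0}+|\Delta_h\eta_s|+|\Delta_h\eta_{s+1}|+|\Delta_h\xi_s|\big). \tag{12}$$

Let $k\ge1$ be the integer of Lemma 6 in Appendix C, which depends only on $F$. Set
$$i_*=\Big\lceil\tfrac23\log_2\tfrac1\epsilon\Big\rceil,\qquad h_*=2^{i_*}\epsilon,\qquad m_*=\Big\lceil\frac{\log(1/\epsilon)}{\log|\lambda|}\Big\rceil,$$
$$n=m_*+ki_*,\qquad a=n^{-4},\qquad \beta=n^{-d_2-5}.$$
Then $n=\Theta(\log(1/\epsilon))$ and $\epsilon^{1/3}\le h_*\le2\epsilon^{1/3}\le\beta\le a$ for small $\epsilon$. We will bound from below the tracking error in one window,
$$\gamma=\sum_{s=0}^n\mathbb E\big(|\eta_s|^2+|\xi_s-\hat\xi_s|^2\big). \tag{13}$$

Call a path *$m$-tame* if $|\eta_s|\le\beta$ and $|w_{s-1}|\le n$ for $0\le s\le m$. Define
$$U(h,m)=\{X:\ X\text{ and }S_hX\text{ are }m\text{-tame, and }|\Delta_h\xi_s|\le a\text{ for }0\le s\le m\}.$$
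This event depends only on $X_{\le m}$, and $U(h,-1)$ contains every path. Put $f(h,m)=1-\mathbb P(U(h,m))$.

Let $h\le h_*$ and $m\le n$. On $U(h,m)$, (12) gives $|\Delta_hw_s|\le Ca$ for $-1\le s<m$. Therefore, for small $\epsilon$,
$$\Big|\log\frac{p_m(S_hX)}{p_m(X)}\Big|\le C(n+1)na\le\frac1n\qquad\text{on }U(h,m). \tag{14}$$

### Step 2: Passing from shifts of size $\epsilon$ to shifts of size $\epsilon^{1/3}$

**Lemma 3.** $f(\epsilon,n)\le C\gamma/\beta^2+\epsilon$.

**Lemma 4.** If $2h\le h_*$ and $k\le m\le n$, then $f(2h,m-k)\le2e^{1/n}f(h,m)$.

Applying Lemma 4 a total of $i_*\le n$ times gives
$$f(h_*,m_*)\le e\,2^{i_*}f(\epsilon,n)\le C\epsilon^{-2/3}\big(\gamma/\beta^2+\epsilon\big). \tag{15}$$

### Step 3: Bounding the cost of absorbing a large shift

**Lemma 5.** $h_*\big(1-f(h_*,m_*)\big)\le C(\epsilon+\sqrt\gamma)$.

If $f(h_*,m_*)\le1/2$, Lemma 5 gives $\gamma\ge c\epsilon^{2/3}$. Otherwise (15) gives $\gamma\ge c\beta^2\epsilon^{2/3}$. The second bound thus holds in both cases, for every window and every value of the seed and $w^2$.

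The times $1,\dots,T-1$ contain at least $T/(n+1)-1$ disjoint windows. Summing over them and removing the conditioning yields
$$\mathcal E\ge c\,\epsilon^{2/3}n^{-2d_2-11}T-C .$$
Lemma 1 now proves Theorem 3. ∎

## 6 An Example

Take two scalar integrators, $A=B=I_2$, with cost
$$L(x,u)=9(x^1+x^2)^2+4(u^1+u^2)^2+(x^1+2x^2)^2+12(u^1+2u^2)^2 .$$
The Riccati equation decouples in the coordinates $x^1+x^2$ and $x^1+2x^2$. Its two scalar solutions are $12$ and $4$, with closed-loop poles $1/4$ and $3/4$. In the original coordinates,
$$M=\begin{bmatrix}-1/4&-1\\1/2&5/4\end{bmatrix}.$$
Thus $F=5/4$, and Theorems 2 and 3 apply. By continuity they apply on an open set of instances, including some in which both systems are open-loop stable.

The map from $w^1$ to $x^1$ under (6) has a zero at $5/4$, so it has no stable causal inverse. Time-series analysis knows this obstruction as non-invertibility (Fernández-Villaverde et al., 2007). It is absent from the experiment of Asghari et al. (2020), whose cost matrices are block diagonal, so that $G=0$ and $F$ is stable.

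## 7 Conclusion

The spectral radius of the duplicated filter determines how well coordination through common information tolerates noise. Below one, the nominal policy has the optimal order. Above one, the optimal loss has exponent $2/3$, and no linear policy achieves any positive power of $\epsilon$.

We have not closed the logarithmic gap in Theorem 3. At $\rho(F)=1$ we have only the bounds of Theorems 1 and 4. The learning result uses Assumption 2 and a known horizon, and we make no claim that agent 2's noise estimator is efficiently computable.

## Appendix A: Proof of Lemma 1

If some action has infinite second moment, both $\mathcal R$ and $\mathcal E$ are infinite. Otherwise expand $L(x_t^\star+\bar x_t,u_t^\star+\bar u_t)$. Stability in (4) gives $\sum_{t<T}\mathbb EL(x^\star_t,u^\star_t)=TJ+O(1)$.

The Riccati identities $Q=P-A^\top PM$ and $RK=-B^\top PM$ give
$$\bar x_t^\top Qz_t+\bar u_t^\top RKz_t=\bar x_t^\top Pz_t-\bar x_{t+1}^\top PMz_t .$$
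Since $\bar x_{t+1}$ is independent of $(w^1_t,w^2_t)$, we may replace $Mz_t$ by $z_{t+1}$ in expectation. These terms telescope.

The cross terms between $e_t$ and $(\bar x^1_t,\bar u^1_t)$ have mean zero by independence. Those between $e_t$ and $(\bar x^2_t,\bar u^2_t)$ telescope in the same way, using $\tilde P$. With $\mathcal D=\sum_{t<T}\mathbb EL(\bar x_t,\bar u_t)$, we obtain
$$\mathcal R=\mathcal D-2\,\mathbb E\big[\bar x_T^\top Pz_T+(\bar x^2_T)^\top\tilde Pe_T\big]+O(1).$$

Choose $\Lambda$ with $A+\Lambda Q^{1/2}$ stable. The recursion
$$\bar x_{t+1}=(A+\Lambda Q^{1/2})\bar x_t-\Lambda Q^{1/2}\bar x_t+B\bar u_t$$
and $R\succ0$ imply $\mathcal E+\mathbb E|\bar x_T|^2\le C\mathcal D$. Also $\mathcal D\le C\mathcal E$. The terminal term is thus at most $C\sqrt{\mathcal D}\le\mathcal D/2+C$ in absolute value, and both bounds follow. The constants are uniform on compact sets of instances satisfying Assumption 1. ∎

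## Appendix B: Proof of Theorem 1

For $t\ge1$, condition on the seed, $w^2$, $w^1_{0:t-2}$, $v_{0:t-1}$ and $w^1_{t-1}+\epsilon v_t$. These variables determine both $u^2_t$ and $u^{\star2}_t-K^{21}w^1_{t-1}$. The conditional covariance of $w^1_{t-1}$ is $\frac{\epsilon^2}{1+\epsilon^2}I$. Hence $\mathbb E|\bar u^2_t|^2\ge\|K^{21}\|^2\epsilon^2/2$.

Under the nominal policy, $\bar x^1_t=0$ and $\bar u^1_t=0$. The difference between $x^2_t$ and agent 2's copy of the filter equals $e_t$, so
$$\bar x^2_{t+1}=F\bar x^2_t+\epsilon Gv_t,\qquad \bar u^2_t=K^2(\epsilon v_t,\bar x^2_t).$$
If $\rho(F)<1$, this gives $\mathcal E\le C\epsilon^2T$. If $\rho(F)>1$, then (8) gives $\mathbb E|\bar x^2_t|^2\ge c\epsilon^2|\lambda|^{2t}$ for $t\ge1$. Lemma 1 yields all three claims. ∎

## Appendix C: Proofs of Lemmas 3–5

Let $\Pi_+$ be the spectral projection of $F$ for eigenvalues of modulus greater than one, and let $\Pi_-=I-\Pi_+$. The next lemma is a linear form of uniform expansivity, a standard idea in topological dynamics (see Mañé, 1979).

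**Lemma 6.** There are $k\ge1$ and $C$, depending only on $F$, with the following property. Suppose $m\le n$, $D_0=0$, $|D_{s+1}-FD_s|\le r$ for $s<m$, and $|D_m|\le2a$. Then $|D_s|\le a/2+Cn^{d_2}r$ for $0\le s\le m-k$.

*Proof.* The Jordan form gives $\|F^j\Pi_-\|\le C(1+j)^{d_2-1}$. Solving forward from $D_0$ gives $|\Pi_-D_s|\le Cn^{d_2}r$. On the range of $\Pi_+$, the inverse of $F$ is stable. Solving backward from $D_m$ gives $|\Pi_+D_s|\le C\alpha^{s-m}a+Cr$ for some $\alpha>1$. Choose $k$ with $C\alpha^{-k}\le1/2$. ∎

**Proof of Lemma 3.** For a path outside $U(\epsilon,n)$, take the first $m\ge0$ with $X\notin U(\epsilon,m)$. Then $X\in U(\epsilon,m-1)$, and one of the following occurs:

1. $|\eta_m(X)|>\beta$;
2. $|\eta_m(S_\epsilon X)|>\beta$;
3. $|\Delta_\epsilon\xi_m|>a$;
4. $|w_{m-1}(X)|>n-1$.

Indeed, if the first three fail, then $|w_{m-1}|>n$ on one of the two paths. Moreover $|\Delta_\epsilon w_{m-1}|\le1$, by (12) or by $\Delta_\epsilon w_{-1}=\epsilon b$, so the fourth occurs.

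Intersect each event with $U(\epsilon,m-1)$. The first three then depend only on $X_{\le m-1}$. The first has probability at most $\mathbb E|\eta_m|^2/\beta^2$. By (14) and translation invariance of Lebesgue measure, the second has probability at most $e\,\mathbb E|\eta_m|^2/\beta^2$.

Call the third event $\mathcal A$. It is empty for $m=0$. For $m\ge1$ we use Le Cam's two-point argument. Let $\Gamma(y\mid X)$ be the conditional density of $y_{\le m-1}$. The shift $S_\epsilon$ moves its mean by one standard deviation, so
$$\int\min\{\Gamma(y\mid X),\Gamma(y\mid S_\epsilon X)\}\,dy\ge\tfrac12 .$$
For $X\in\mathcal A$ and every $y$,
$$|\xi_m(X)-\hat\xi_m(y)|^2+|\xi_m(S_\epsilon X)-\hat\xi_m(y)|^2\ge a^2/2 .$$
Write the mean squared error once as an integral in $X$ and once after substituting $S_\epsilon X$. Adding the two expressions and using (14) gives
$$2\,\mathbb E|\xi_m-\hat\xi_m|^2\ge e^{-1}\,\mathbb P(\mathcal A)\,a^2/4 .$$

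The fourth events have total probability at most $C(n+1)e^{-n^2/8}\le\epsilon$ for small $\epsilon$. Sum over $m$ and use $\beta\le a$. ∎

**Proof of Lemma 4.** Suppose $X$ and $S_hX$ both lie in $U(h,m)$. Then $X$ and $S_{2h}X$ are $m$-tame, and $|\Delta_{2h}\xi_m|\le2a$. By (11), Lemma 6 applies to $D_s=\Delta_{2h}\xi_s$ with $r=3\|G\|\beta$. For $s\le m-k$ and small $\epsilon$, it gives
$$|\Delta_{2h}\xi_s|\le a/2+Cn^{-5}\le a .$$
Thus $X\in U(2h,m-k)$. Consequently
$$f(2h,m-k)\le f(h,m)+\mathbb P\big(X\in U(h,m),\ S_hX\notin U(h,m)\big).$$
On the last event, $p_m(X)\le e^{1/n}p_m(S_hX)$ by (14). A change of variables bounds its probability by $e^{1/n}f(h,m)$. ∎

**Proof of Lemma 5.** Apply $\ell^*$ to (11) with $h=h_*$ and solve the recursion:
$$h_*\,\ell^*Gb=\lambda^{1-m_*}\ell^*\Delta_{h_*}\xi_{m_*}+\sum_{s=0}^{m_*-1}\lambda^{-s}\ell^*G\,\Delta_{h_*}\eta_s .$$
By (8) and $|\lambda|^{-m_*}\le\epsilon$, every $X\in U(h_*,m_*)$ satisfies
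$$h_*\le C\epsilon+C\sum_{s=0}^{m_*-1}|\lambda|^{-s}\big(|\eta_s(X)|+|\eta_s(S_{h_*}X)|\big).$$
Integrate over $U(h_*,m_*)$. Use (14) for the shifted terms, and then $\mathbb E|\eta_s|\le\sqrt\gamma$. ∎

## Appendix D: Proof of Theorem 2

### Step 1: A constant loss in each window

Use the conditioning and path notation of Section 5, with a new window length $n$ chosen below. When agent 1 is affine,
$$D_s=\Delta_1\xi_s,\qquad r_s=\Delta_1\eta_s,\qquad \omega_s=\Delta_1w_s$$
do not depend on the path. Put $W_s=(\sum_{j=-1}^{s-2}|\omega_j|^2)^{1/2}$. Then $D_1=Gb$ and $W_1=1$.

Suppose $\mathbb E|\eta_s|^2\le\kappa^2$ for $0\le s\le n$, where $\kappa>0$ is a constant to be chosen. Since $\eta_s$ is affine in the standard Gaussian vector $w_{\le s-2}$, we have $|r_s|\le\kappa W_s$.

Choose $1<\alpha_-<\alpha<\alpha_+$, with $\alpha_+$ below the modulus of every eigenvalue of $F$ outside the closed unit disk. There are norms in which $F$ expands by at least $\alpha_+$ on the range of $\Pi_+$, and by at most $\alpha_-$ on the range of $\Pi_-$. Let $D^\pm_s$ be the corresponding norms of $\Pi_\pm D_s$. By (8), $D^+_1>0$. For $1\le s<n$, (11) and (12) give
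$$D^+_{s+1}\ge\alpha_+D^+_s-C\kappa W_s,\qquad D^-_{s+1}\le\alpha_-D^-_s+C\kappa W_s,$$
$$W_{s+1}\le(1+C\kappa)W_s+C(1+|D_{s-1}|).$$

We show by induction that $D^-_s\le C_1D^+_s$, that $W_s\le C_2D^+_s$, and that $D^+_s$ grows by a factor of at least $\alpha$ per step. Set $C_1=1+D^-_1/D^+_1$. Under the induction hypothesis, the last term in the bound on $W_{s+1}$ is at most $C_3D^+_s$, with $C_3$ independent of $C_2$ and $\kappa$. Set $C_2=\max\{1/D^+_1,\,2C_3/(\alpha-1)\}$. For $\kappa$ small enough, the three inequalities give
$$D^+_{s+1}\ge\alpha D^+_s,\qquad D^-_{s+1}\le\alpha C_1D^+_s,\qquad W_{s+1}\le\alpha C_2D^+_s .$$
This closes the induction. With $n=1+\lceil\log(1/\epsilon)/\log\alpha\rceil$, we obtain $|D_n|\ge c\max\{W_n,1/\epsilon\}$.

Now consider the standard Gaussian vector $(w_{\le n-2},v_{\le n-1})$. Moving $w$ by $\omega$ and $v_0$ by $-b/\epsilon$ leaves $y_{\le n-1}$ unchanged and moves $\xi_n$ by $D_n$. Conditioning on the component orthogonal to this direction gives
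$$\mathbb E|\xi_n-\hat\xi_n|^2\ge\frac{|D_n|^2}{W_n^2+\epsilon^{-2}}\ge c .$$
So in every window, either some $\mathbb E|\eta_s|^2$ exceeds $\kappa^2$, or this last bound holds.

### Step 2: Parts (a) and (b)

Sum over disjoint windows, remove the conditioning and apply Lemma 1. This proves (b).

For (a) there is no seed, and the first alternative does not depend on $w^2$. The first window therefore contains a physical time $t\le n+1$ with $\mathbb E|\bar x_t|^2\ge c$. Under a time-invariant policy, $\bar x_t$ is a fixed causal convolution of i.i.d. centered noises starting at time zero. Its second moment is nondecreasing, so $\mathcal E\ge c(T-n-1)$. Lemma 1 gives (a).

### Step 3: Part (c)

Run the nominal policy, but reset both filter copies to zero every $n'=\lfloor\log(1/\epsilon)/(2\log\|F\|)\rfloor$ steps. For small $\epsilon$ we have $\|M^{n'}\|\le1/2$. A reset does not increase $|\check z_t|$, so $\mathbb E|\check z_t|^2\le C$.

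Apply (9) with $g_t=0$. The term $j_t$ has bounded second moment and is nonzero only at resets. Hence $\sum_{t<T}\mathbb E|\check z_t-z_t|^2$ and $\mathcal E^1$ are at most $CT/n'$.

The two copies differ in mean square by at most $C\epsilon^2\|F\|^{2n'}\le C\epsilon$. Apply (10), with $\hat z_t$ consisting of $y_t$ and agent 2's copy. This gives $\mathcal E^2\le CT(1/n'+\epsilon)$, and Lemma 1 finishes the proof. ∎

## Appendix E: Proof of Theorem 4

### Step 1: Recovering the noise at the cost of an entropy

Let $\mu_t=A^1x^1_t+B^1u^1_t$, and suppose it has finite second moment. In the next lemma $\theta$ may be random and independent of the noises. Sums run over $t_1\le t<T$.

**Lemma 7.** Let $V_t$ be a discrete function of $x^1_{0:t}$, and let $\mu'_t$ be a function of $(y_{0:t},V_{t_1:t})$. Then
$$\sum_t\mathbb E\big|w^1_t-\mathbb E[w^1_t\mid y_{0:t+1}]\big|^2\le8\sum_tH(V_t\mid y_{0:t})+2\sum_t\mathbb E|\mu_t-\mu'_t|^2+2d_1\epsilon^2T .$$

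*Proof.* We use the identity of Guo, Shamai and Verdú (2005). For a square-integrable vector $\mu$ and an independent standard Gaussian $Z$,
$$I(\mu;\sqrt s\,\mu+Z)=\tfrac12\int_0^s\mathrm{mmse}(r)\,dr,$$
where $\mathrm{mmse}(r)=\mathbb E|\mu-\mathbb E[\mu\mid\sqrt r\mu+Z]|^2$ is nonincreasing. The information therefore lies between $\frac s2\mathrm{mmse}(s)$ and $\frac s2\mathrm{mmse}(0)$.

We have $y_{t+1}=\mu_t+w^1_t+\epsilon v_{t+1}$. The added noise has covariance $(1+\epsilon^2)I$ and is independent of $(\mu_t,y_{0:t},V_{t_1:t})$. Put $\hat\mu_t=\mathbb E[\mu_t\mid y_{0:t+1}]$. The two bounds, applied conditionally, and the chain rule give
$$\begin{aligned}\frac{\mathbb E|\mu_t-\hat\mu_t|^2}{2(1+\epsilon^2)}&\le I(\mu_t;y_{t+1}\mid y_{0:t})\\&\le I(V_{t_1:t};y_{t+1}\mid y_{0:t})+I(\mu_t;y_{t+1}\mid y_{0:t},V_{t_1:t})\\&\le I(V_{t_1:t};y_{t+1}\mid y_{0:t})+\frac{\mathbb E|\mu_t-\mu'_t|^2}{2(1+\epsilon^2)} .\end{aligned}$$

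We may assume the entropies in the statement are finite. Put $H_t=H(V_{t_1:t}\mid y_{0:t+1})$ and $H_{t_1-1}=0$. Then
$$I(V_{t_1:t};y_{t+1}\mid y_{0:t})\le H_{t-1}+H(V_t\mid y_{0:t})-H_t,$$
and the $H_t$ terms telescope. Finally, $y_{t+1}-\hat\mu_t$ estimates $w^1_t$ with error $\mu_t-\hat\mu_t+\epsilon v_{t+1}$. The conditional mean does at least as well, which gives the stated bound. ∎

**Lemma 8.** Let $x$ be the sum of a standard normal variable and an independent real variable. Let $y=x+\epsilon v$, with $v$ an independent standard normal. For $0<\delta\le1$, we have $H(\lfloor x/\delta\rfloor\mid y)\le15\epsilon/\delta$.

*Proof.* For real $y'$, put $p_j(y')=\mathbb P(y'-\epsilon v\in[j\delta,(j+1)\delta))$. Conditional entropy is at most cross-entropy, so it is at most $\mathbb E\psi(x)$, where
$$\psi(x)=-\mathbb E_v\log p_{\lfloor x/\delta\rfloor}(x+\epsilon v).$$
The function $\psi$ is nonnegative and $\delta$-periodic. The density of $x$ modulo $\delta$ is at most $1/\delta+(2\pi)^{-1/2}\le2/\delta$. Thus
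$$\mathbb E\psi(x)\le\frac2\delta\int_0^\delta\psi=\frac2\delta\int_{\mathbb R}-p_0(y')\log p_0(y')\,dy' .$$

Let $r$ be the distance from $y'$ to $\{0,\delta\}$. Outside $[0,\delta]$, use $p_0\le e^{-r^2/(2\epsilon^2)}$ and $-p\log p\le\sqrt p$. Inside, use $1-p_0\le e^{-r^2/(2\epsilon^2)}$ and $-p\log p\le1-p$. In both cases the integrand is at most $e^{-r^2/(4\epsilon^2)}$. The integral is therefore at most $4\sqrt\pi\,\epsilon$, and $8\sqrt\pi<15$. ∎

### Step 2: Estimating the parameter

Put $\Upsilon=\sqrt T$ when $\theta$ is unknown. When it is known, put $\Upsilon=0$ and skip this step.

Choose $\upsilon_{0:t_1-1}$ whose block Hankel matrix with $d_1+1$ block rows has full row rank. Let $\phi(\theta)=(\phi_0,\dots,\phi_{t_1})$ be the noiseless response of system 1 to these inputs. By Willems et al. (2005, Corollary 2), controllability implies that the matrix $Z(\theta)$ with columns $(\phi_t,\upsilon_t)$, $t<t_1$, has full row rank. Its least singular value is bounded below on $\Theta$ by compactness.

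The columns of $\theta Z(\theta)$ are $\phi_1,\dots,\phi_{t_1}$, and
$$(\theta-\theta')Z(\theta)=\big[\theta Z(\theta)-\theta'Z(\theta')\big]-\theta'\big[Z(\theta)-Z(\theta')\big].$$
Hence $\|\theta-\theta'\|\le C|\phi(\theta)-\phi(\theta')|$ on $\Theta$.

Fix a $1/T$-net $\Theta_T\subset\Theta$ with $\log|\Theta_T|\le C\log(2T)$. Let $\hat\theta_1$ minimize $|T^{-1/4}x^1_{0:t_1}-\phi(\cdot)|$ over this net, and define $\hat\theta_2$ in the same way from $y_{0:t_1}$. Both rescaled observations equal $\phi(\theta)$ plus $T^{-1/4}$ times a centered Gaussian vector with bounded covariance. Since $\phi$ is Lipschitz, $\mathbb E\|\hat\theta_i-\theta\|^4\le C/T$. The fourth moments of $z_t$ are bounded, so Cauchy–Schwarz gives
$$\sum_{t<T}\mathbb E\|\hat\theta_i-\theta\|^2|z_t|^2\le C\Upsilon,\qquad i=1,2. \tag{16}$$

The probing phase contributes at most $C\Upsilon$ to $\mathcal E$ and to the mean squared errors at time $t_1$. The maps $K(\cdot)$ and $M(\cdot)$ are Lipschitz on $\Theta$, by the implicit function theorem for the stabilizing Riccati solution. The matrices in Assumption 2 are uniformly exponentially stable by compactness.

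### Step 3: Bounding the error of agent 1

Apply (9) with $\hat K=K(\hat\theta_1)$, $j_t=0$ and $|q_t-x^1_t|\le\sqrt{d_1}\,\delta$. By (16),
$$\mathcal E^1\le C(\Upsilon+\delta^2T). \tag{17}$$

### Step 4: Constructing the noise estimator

Give $\theta$ any finitely supported prior on $\Theta$, or a point mass in the known case.

For parts (a) and (b), take $V_{t_1}=(\hat\theta_1,q_{t_1})$ and $V_t=q_t$ afterwards. Lemma 8 applies to each coordinate of $x^1_t$ for $t\ge1$, and $q_0=0$. Hence
$$\sum_tH(V_t\mid y_{0:t})\le C(\Upsilon+T\epsilon/\delta).$$
The action $u^1_t$ is a function of $V_{t_1:t}$, so we may take $\mu'_t=\hat\theta_1\,(y_t,u^1_t)$. Then
$$|\mu_t-\mu'_t|\le C\big(\|\hat\theta_1-\theta\||z_t|+|\bar x^1_t|+|\bar u^1_t|+\epsilon|v_t|\big).$$
Use (16), (17) and Lemma 7 with $\delta=\epsilon^{1/3}$. The Bayes risk for the loss $\sum_t|\hat w_t-w^1_t|^2$ is at most $\mathcal B=C(\Upsilon+\epsilon^{2/3}T)$.

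For part (c), take $V_{t_1}=\hat\theta_1$ and let the later $V_t$ be constant. Let $u'_t$ be agent 1's action recomputed with $y$ in place of $x^1$, keeping $\hat\theta_1$. The matrices $F(\hat\theta_1)$ are uniformly stable, so $\mathbb E|u'_t-u^1_t|^2\le C\epsilon^2$. With $\mu'_t=\hat\theta_1\,(y_t,u'_t)$, the same argument gives $\mathcal B=C(\Upsilon+\epsilon^2T)$.

For known $\theta$, the Bayes estimator is the one in the algorithm. For unknown $\theta$, we need one estimator that works on all of $\Theta$. Choose a ball whose projection map $\mathrm{clip}$ satisfies $T\,\mathbb E|w^1_0-\mathrm{clip}(w^1_0)|^2\le1$. Projection is a contraction, so clipping a Bayes estimator gives Bayes risk at most $2\mathcal B+2$.

Let $\mathcal W$ be the set of sequences $(\hat w_t(y_{0:t+1}))_t$ with values in this ball. It is convex and weakly compact in $L^2(\nu)$, where $\nu$ is standard Gaussian measure on the space of $y_{0:T}$. For each $\theta$, the law of $(w^1,y)$ does not depend on agent 2's policy, and the law of $y$ is absolutely continuous with respect to $\nu$. The risk is therefore convex and, by dominated convergence, norm-continuous on $\mathcal W$. Hence it is weakly lower semicontinuous.

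The minimax theorem of Fan (1953) states that $\min\sup=\sup\min$ for a real function that is convex and lower semicontinuous on a compact convex set, and concave in a second variable ranging over a convex set. Apply it to $\mathcal W$ and the finitely supported priors. We obtain one estimator, independent of $\theta$, with
$$\sum_t\mathbb E_\theta|\hat w_t-w^1_t|^2\le2\mathcal B+2\qquad\text{for all }\theta\in\Theta. \tag{18}$$
Q-MARL uses this estimator.

### Step 5: Bounding the error of agent 2

The estimate $\hat z_t$ satisfies the stable recursion
$$\hat z_{t+1}-z_{t+1}=M(\hat\theta_2)(\hat z_t-z_t)+(M(\hat\theta_2)-M)z_t+(\hat w_t-w^1_t,0).$$
By (16) and (18), $\sum_t\mathbb E|\hat z_t-z_t|^2\le C(1+\mathcal B)$. Equations (10) and (16) then give $\mathcal E^2\le C(1+\mathcal B)$. Together with (17) and Lemma 1, this proves all three parts. ∎

## Appendix F: Proof of Theorem 5

Define $z_t$ as in (4), and define a local process $e^n_t$ for each $n\ge2$. It is independent of $(\bar x^m_t,\bar u^m_t)$ for $m\ne n$. Its cross terms with agent $n$'s own errors telescope using $\tilde P^n$. Hence Lemma 1 remains valid.

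For the upper bound, agent 1 is analyzed as before. Steps 2, 4 and 5 of Appendix E apply separately to each other agent, using that agent's observations and local gain.

For the lower bound, let $\bar v_t$ be the average of the link noises $v^2_t,\dots,v^N_t$. Condition on the seed, on $w^2,\dots,w^N$, and on all differences $v^n_t-\bar v_t$. These differences are independent of $\bar v$. The actions of agents $2,\dots,N$ are then causal functions of $x^1_t+\epsilon\bar v_t$. Section 5 applies with noise level $\epsilon/\sqrt{N-1}$. ∎
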